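# Nearly Quadratic Memory Capacity of Neural Networks with Self-Feedback Connections

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider how many random training samples a network of $n$ threshold elements can store as attractors when self-feedback is allowed and there are no hidden elements. Without self-feedback the number is at most about $2n$. We show that with self-feedback it is $n^2$, up to a power of $\log n$. A polynomial learning algorithm stores $n^2/(\log n)^{O(1)}$ samples and gives each of them an attractive radius proportional to $n$. All but an exponentially small fraction of the states converge to a training sample. Conversely, no network stores $14n^2$ random samples even with attractive radius one. We also show that a network exceeding the capacity $2n$ must have positive self-feedback and asymmetric weights, and must take more than one step to correct some single errors.**

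## I. Introduction

Zhang, Zhang, and Wu [1] posed the following learning problem for networks with self-feedback connections: make the given training samples stable, and make their attractive radii as large as possible. Stability alone is trivial, since the identity matrix makes every state stable. Memory capacity should therefore count the samples that can be given a nonzero attractive radius.

For unbiased random samples, all the capacities known to us in this model are at most linear in the number $n$ of elements. Hebb's rule [2] stores on the order of $n/\log n$ samples exactly [3], and the pseudo inverse method stores fewer than $n$ [4]. Without self-feedback no choice of weights stores more than $(2+o(1))n$ [5]–[7]. The programming algorithms of [1] return the identity matrix beyond that point.

Folli, Leonetti, and Ruocco [8] observed that Hebb's rule with self-feedback makes far more than $n$ samples stable. Rocchi, Saad, and Tantari [9] found that these states do not correct errors, and argued against a phase of high capacity with nonvanishing basins. Much larger families of attractors are known [10]–[12], but they are structured families chosen by the designer of the network.

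In this paper we show that the linear limit does not hold for the model of [1].

- Some $n^2/(\log n)^{O(1)}$ random samples can be learned in polynomial time, each with attractive radius at least $\lfloor n/6000\rfloor$ (Theorem 1).
- No network gives $14n^2$ random samples attractive radius one (Theorem 2).

Thus the capacity is $n^{2-o(1)}$ for every radius from $1$ to $n/6000$. Theorem 3 explains why the usual learning methods cannot reach it.

The difficulty is that a sample prescribes all $n$ elements, and errors may occur in any of them. No element is free to serve as a clock, a start signal, or working memory. The network has to detect an error, turn some of its own elements into a computer, start that computer from an arbitrary state, and finally restore every element it has used.

Several ingredients are borrowed. Simulation of Turing machines by threshold networks with extra elements is classical; see, e.g., [13]. Our version uses the precharge-and-evaluate scheme of dynamic logic circuits. Reading data from the digits of long weights is the bit extraction technique [14], [15]. The amplifier uses unique neighbors as in [16] and gradual spreading as in [17]. Linear interpolation is done by the pseudo inverse method [4].

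## II. Learning Problem

### A. The Network

All elements are updated simultaneously by

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^n w_{ij}x_j(t)-\theta_i\Big),\qquad i=1,\dots,n, \tag{1}$$

where $\sigma(u)=1$ for $u\ge0$ and $\sigma(u)=-1$ otherwise. As in [1], the *attractive radius* $R(s)$ of a stable state $s$ is the largest $r$ such that every state within Hamming distance $r$ of $s$ converges to $s$.

The training samples $s^1,\dots,s^m$ are independent and uniform in $\{-1,1\}^n$. Throughout, $n$ is large, and "with high probability" means with probability tending to one.

An element *rises* if it changes from $-1$ to $1$, *falls* if it changes from $1$ to $-1$, and otherwise *rests*. If $J$ is a conjunction of conditions $x_j=\pm1$, then $J^*$ denotes the conjunction with all signs reversed.

*Lemma 1:* Let $L$ and $f$ be affine functions of the state, and let $a,b$ be numbers. An element of (1) can realize either of the following rules.

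1. It rises exactly when $L\ge a$ and falls exactly when $L<b$. We denote this rule by $(L;a,b)$.
2. It rises exactly when $J$ holds and $f\ge a$, and falls exactly when $J^*$ holds and $f<b$.

*Proof:* For 1), element $i$ uses $\sigma\big(L-\frac{a+b}2+\frac{a-b}2x_i\big)$. For 2), let $\Sigma$ be the sum of the $r$ literals of $J$, counted as $\pm1$. Take $M>\max|f|+|a|+|b|$ and use $(M\Sigma+f;\ Mr+a,\ -Mr+b)$. ∎

### B. Properties of the Training Samples

Until Section V we assume $1\le m\le n^2/(\log_2n)^{100}$. Put

$$\lambda=\lceil\log_2n\rceil,\qquad k=\lambda^{16},\qquad \eta=\lambda^{-7},\qquad N=\lfloor n/13\rfloor .$$

Let $G$ be the largest power of two not exceeding $n/k^5$.

The construction names polynomially many sets of at least $k$ elements, called *blocks*. Their positions do not depend on the samples. A block has exactly $k$ elements unless otherwise stated. We write $\bar Z$ for the average of the state over a block $Z$. The block is *constant* if $|\bar Z|=1$, in which case we write $Z=1$ or $Z=-1$. It is *balanced* if $|\bar Z|\le\eta$.

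Fix disjoint sets $X$ and $K$ of $N$ elements each, and a further set $I$ of $\log_2G$ elements. The restriction $x_K$ is the *key* of $x$. The restriction $x_I$, read as a number $g\in\{1,\dots,G\}$, is its *label*, and $g^*$ is the label with all signs reversed. The samples with label $g$ form *group* $g$. Group $0$ is empty.

The algorithm draws $2k$ independent uniform *dummy keys* $q_{\pi,a}$, where $\pi=\pm1$ and $1\le a\le k$. Let $\Gamma_g$ consist of the dummy keys and the keys of groups $g$ and $g-1$. Given values in $[-1,1]$ on $\Gamma_g$, their *interpolant* is the linear function of $x_K$ of least Euclidean norm that takes these values. Values on $\Gamma_g$ that we do not specify are zero. We shall use polynomially many interpolants, and the prescribed values will depend only on sample coordinates outside $K$.

*Lemma 2:* With high probability the following statements hold.

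1. Every block is balanced in every sample.
2. Any two samples differ in at least $N/3$ places of $X$ and in at least $N/3$ places of $K$.
3. Each $\Gamma_g$ is linearly independent, and its affine hull contains no other point of $\{-1,1\}^K$.
4. Each interpolant that we use has absolute value at most $\eta$ on all sample keys outside its set $\Gamma_g$.

*Proof:* Since $k\eta^2=\lambda^2$, statements 1) and 2) follow from Hoeffding's inequality and a union bound. Chernoff's inequality gives $|\Gamma_g|=O(n/k)$ for all $g$. Condition on the sample coordinates outside $K$.

We use two known facts about $p=o(N)$ independent uniform vectors in $\{-1,1\}^N$.

- The matrix with these columns has least singular value at least $\sqrt N/2$, with probability $1-e^{-\Omega(N)}$ [18, Theorem 5.39].
- Their span contains a sign vector other than these vectors and their negatives with probability $O(p^3(3/4)^N)$ [19].

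Linear independence excludes the negatives from the affine hull, so 3) follows.

An interpolant has norm at most $2\sqrt{|\Gamma_g|/N}=O(k^{-1/2})$ and is independent of the keys outside $\Gamma_g$. Its absolute value on such a key therefore exceeds $\eta$ with probability $e^{-\Omega(\lambda^2)}$. A union bound gives 4). ∎

We assume these statements from now on.

## III. The Learning Algorithm

The network is divided into parts, all of which rest in every sample. *Detectors* notice an error and sound an alarm. An *amplifier* spreads the alarm to a *starter*, which is too large to be disabled by the errors. The starter resets a small *controller*. The controller identifies the sample and repairs the network by writing into *cells*. Finally a *line* restores the controller itself, while a *timer* keeps the detectors silent.

### A. Machines

The controller and the timers are instances of one construction.

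Let $\Phi$ be a map on $0$–$1$ vectors in which each output bit depends on at most $c$ input bits, where $c\ge1$ is a constant. One bit $h$ is the *halting bit*. Write each output bit as a disjunction of at most $2^c$ terms, each with at most $c$ literals.

The machine for $\Phi$ has a set $B$ with one element per bit, a set $A$ with one element per term, and a *clock* block $C$. The state $-1$ represents the bit $0$. We add to $A$ a block $A_h$ of copies of the term $h$, and denote the $0$–$1$ value of its first element by $\omega$. Define the affine functions

$$\ell=\tfrac12-\#\{\text{false literals of the term}\}+ch\qquad\text{for an element of }A,$$

$$\ell=-\tfrac12+\#\{\text{terms of the bit whose elements equal }1\}\qquad\text{for an element of }B.$$

A state is *ready* if $C=1$ and $A=-1$. It is *final* if $C=-1$, $B=-1$, and $A=1$. Let $\ell^*$ be the value of $\ell$ in the final state. Choose a constant $0<\gamma\le1/10$ such that $\gamma|\ell|\le1/20$ always.

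Each element also has a *source* $\xi$ and an *external field* $e$, which are affine functions specified later. The rules are

$$\begin{aligned}
C:&\quad\big(-\bar C-\tfrac14\omega+\tfrac\gamma4\xi+e;\ \ \tfrac34,\ -\tfrac12\big),\\
A:&\quad\big(\bar C+\gamma\ell+(\tfrac12-\gamma\ell^*)\omega+\tfrac\gamma4\xi+e;\ \ 1,\ -\tfrac12\big),\\
B:&\quad\big(-\bar C+\gamma\ell-\gamma\ell^*\omega+\tfrac\gamma4\xi+e;\ \ 1,\ -\tfrac12\big).
\end{aligned}\tag{2}$$

If $|\xi|\le1$, the terms other than $e$ have total absolute value less than $2$. A field with $|e|\ge4$ then forces the element to take the sign of $e$.

*Lemma 3:* Suppose that $|\xi|\le1$ and $e=o(1)$ for all elements.

1. If the clock is balanced, all elements rest, with a constant margin.
2. A state with $C=1$ is followed by one with $C=-1$. A state with $C=-1$ and $\omega=0$ is followed by a ready state. The state with all elements $-1$ is followed by the ready state with all bits $0$.
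3. A ready state with bits $b$ and $h=0$ leads in two steps, called a *round*, to the ready state with bits $\Phi(b)$. In the intermediate state $B=-1$ and $A_h=-1$. A ready state with $h=1$ is followed by the final state.
4. Suppose that all sources are $\pm1$. If $C=-1$ and $\omega=1$, every clock element next takes the value of its source. From the final state every element does so.

*Proof:* If the clock is balanced, all three functions in (2) lie in $[-0.3,0.7]$. This proves 1).

If $C=1$, then $C$ and $B$ become $-1$. If also $\omega=0$, an element of $A$ rises exactly when $\ell>0$, because $|\ell|\ge1/2$. This condition means that its term is true or that $h=1$. If $C=-1$ and $\omega=0$, then $C$ becomes $1$, $A$ becomes $-1$, and an element of $B$ rises exactly when $\ell>0$. This proves 2) and 3).

In the cases of 4), the function in (2) equals the relevant threshold plus $\gamma\xi/4+o(1)$. ∎

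### B. The Controller and the Cells

A Turing machine with $O(k)$ tape squares, with its head and state recorded on the tape, gives a map $\Phi$ of the above kind. We encode its initial configuration by zeros and supply size parameters through constant bits. The *controller* $D_0$ is the machine for the program of Section IV-B. It is a block of $\kappa=O(k)$ elements.

Its bits include an address, a register, and a bit *force*. They also include a bit *go* and five blocks $S^+,S^-,S_X^+,S_X^-,S_0$, each consisting of copies of one bit. These six signals are $0$ except for a single round when the program issues them. A further block $O$ of bits is always $0$.

A *cell* $j$ follows Lemma 1, part 2), with $J$ the condition "$S^+=1$, $S^-=-1$, and the address is $j$." It rises under $J$ and falls under $J^*$. The elements of $X$, $K$, and $I$ are cells, and those of $X$ use $S_X^\pm$ in place of $S^\pm$. The program can thus write into any cell. Whatever the state of the controller, at most one cell in $X$ and one cell outside $X$ change in a step.

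A *test cell* has an additional affine condition for rising. Adding a large multiple of *force* to this condition lets the program override it.

*Reading:* A block $\Pi$ of test cells has the condition that the number of cells outside $\Pi$ equal to $1$ is at least the number in the register. We give the controller one extra element of $A$, with $\ell=\bar\Pi/2+ch$ and $\ell^*=0$, and an input bit that copies this element.

The input bit reports the value of $\Pi$ when $\Pi$ is constant, and the program ignores it at other times. The proof of Lemma 3 still applies, provided that $\Pi$ is balanced in the final state.

The program can lower all of $\Pi$, try to raise each of its cells, and inspect the input bit. By binary search it can therefore count the cells outside $\Pi$ that equal $1$. To read one such cell, it counts, lowers the cell, counts again, and restores the cell. In particular, it can evaluate the condition of any other test cell.

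*The table:* Let $E$ and $V$ be sets of $N$ cells each. Write $\operatorname{val}$ for the binary number held by an ordered set of cells. Cut the samples and dummy keys into $N$-bit words. Distribute the words over a set $T$ of $O(m/n+1)$ test cells, at most $N$ words per cell. A cell holding the words $a_1,\dots,a_N$ has the condition

$$\sum_{l=1}^N a_l\,\frac{1+x_{E_l}}2\ \ge\ \operatorname{val}(V). \tag{3}$$

To obtain $a_l$, the program makes $E_l$ the only cell of $E$ equal to $1$ and lowers all of $V$. It then raises the digits of $V$ in order from the most significant, lowering a digit again whenever (3) fails. This leaves $a_l$ in $V$. So the program can look up any bit of any sample or dummy key in polynomial time, using $O(\lambda)$ bits of its own memory.

*Comparators:* For each $g$ there is one more test cell, with the condition

$$v_g(x_K)\ge\operatorname{val}(E\cup V\cup T). \tag{4}$$

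The linear function $v_g$ is chosen to give equality in every sample of group $g$, which Lemma 2 permits. If the key is that of such a sample, the same digit-by-digit search with (4) restores $E\cup V\cup T$ to its values in that sample.

*Handles:* Each element of the timers, the amplifier, and the line has a private block $F$ of cells, called its *handle*. The average $\bar F$ enters its rule.

### C. Timers and Detectors

For each $g$ there is a *timer*. It is the machine with bits $b_0,\dots,b_{r-1},c_1,\dots,c_r$, halting bit $c_r$, and map

$$b_i'=b_i\oplus c_i,\qquad c_{i+1}'=b_ic_i\qquad(0\le i<r),\qquad\text{where }c_0=1.$$

While $c_r=0$, the number $\sum_{i<r}2^ib_i+\sum_{i\ge1}2^ic_i$ increases by one in each round. Hence the timer halts within $2^{r+1}$ rounds from any ready state, and runs for at least $2^r$ rounds from zero. We choose $r=O(\lambda)$ in Section IV-B.

The source of an element $a$ of timer $g$ is the interpolant that equals $s^\alpha_a$ on the key of each sample $s^\alpha$ of group $g$. Its external field is

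$$e=10\bar F-\tfrac52(\bar S_0-\bar O).$$

A *cut* of a block is a condition of the form "the first element equals $\pi$ and element $j$ equals $-\pi$," where $j$ is another element of the block. A block satisfies some cut exactly when it is not constant. For each cut there is a state of the block that satisfies this cut and no other.

We next define three kinds of affine functions for each $g$.

- Take the interpolant with value $0$ on group $g$, value $1/4$ on group $g-1$, and value $-\pi$ on $q_{\pi,a}$. Add a sufficiently small positive multiple of an affine function whose zeros in $\{-1,1\}^K$ are exactly $\Gamma_g$. Such a function is obtained by combining integer equations of the affine hull of $\Gamma_g$ with rapidly increasing weights. The result $\varphi$ vanishes exactly on the keys of group $g$, and $|\varphi|\le1/2$ on all sample keys.
- For $1\le a\le k$, let $\psi_a$ be the interpolant with value $-\pi$ on $q_{\pi,a}$ and value $\pi$ on $q_{\pi,a'}$ for $a'\ne a$.
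- Let $\chi(x)$ be $\sum_{i=1}^n2^ix_i$ minus a linear function of $x_K$, chosen so that $\chi$ vanishes on the samples of group $g$. If $x$ has the key of such a sample, then $\chi(x)=0$ only when $x$ is that sample.

Put

$$z^1_a=\varphi+\epsilon\psi_a,\qquad z^2_a=\varphi+\epsilon\psi_a+\epsilon'\chi .$$

Choose $\epsilon,\epsilon'>0$ so that, on all states, $\epsilon'|\chi|<\epsilon$ and $\epsilon|\psi_a|+\epsilon'|\chi|$ is less than both $1/2$ and every nonzero value of $|\varphi|$.

There are two *detectors* $(g,1)$ and $(g,2)$ for each $g$. Each has a private block of cells, called its *lock*. A *gate* of $(g,1)$ is the conjunction of "the label is $g$" with a cut of its lock. A gate of $(g,2)$ is the conjunction of "the label is $g$," a cut of its lock, and a cut of the clock of timer $g$.

Detector $(g,f)$ has a block $(J,\pi)$ for every gate $J$ and every sign $\pi$. By Lemma 1, we can make element $a$ of this block

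$$\text{rise iff }J\text{ holds and }\pi z^f_a>0,\qquad\text{fall iff }J^*\text{ holds and }\pi z_a^f<-1. \tag{5}$$

The definitions give the following properties.

- **(D1)** A detector rests if its lock is constant. Detector $(g,2)$ also rests if the clock of timer $g$ is constant.
- **(D2)** Suppose that the key and label are those of a sample $s^\alpha$ of group $g$. Then all detectors other than $(g,2)$ rest. That detector also rests if $x=s^\alpha$.
- **(D3)** If a gate of $(g,1)$ holds and the key is not from group $g$, some block of this detector equals $1$ after the next step. The same is true of $(g,2)$ if one of its gates holds and $x$ is not a sample of group $g$.

For (D2), note that $|z_a^f|<1$ whenever the key is a sample key. For (D3), the numbers $z_a^f$ have a common nonzero sign. It is the sign of $\varphi$ if $\varphi\neq0$. Otherwise $f=2$, all $\psi_a$ vanish, and it is the sign of $\chi$.

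### D. The Amplifier

The *alarm functions* are the averages of all detector blocks, locks, and timer handles, together with

$$(\bar S_X^+-\bar S_X^-)/2\qquad\text{and}\qquad(\bar S_0-\bar O)/2.$$

Add zero functions so that their number $N_0=\Theta(Gk^2)$ is divisible by $\lambda$. Put $d=\lambda^3$ and $\mu=1/(2d)$. An *alarm* occurs when some alarm function has absolute value at least $\mu$.

Each block of the amplifier has an affine *drive* $\Lambda$. Its elements follow the rule

$$(4\Lambda/\mu+2\bar F;\ 1,\ -1). \tag{6}$$

If $|\Lambda|\ge\mu$, the block becomes constant with the sign of $\Lambda$, whatever its handles contain. The blocks are arranged in layers.

- Layer $0$ has one block driven by each alarm function.
- For $0\le j<\lambda$, layer $j+1$ has one *copy* block driven by each block average of layer $j$. It also has $N_0/\lambda$ *check* blocks, each driven by the sum of $d$ block averages of layer $j$.
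- The output layer has $\lambda N_0$ blocks, each driven by a signed sum of $8d$ block averages of layer $\lambda$.

All summands and signs are chosen independently and uniformly. Layers $0,\dots,\lambda$ have between $N_0$ and $2N_0$ blocks each. If the inputs of a layer have absolute value at most $\eta$, then

$$|4\Lambda/\mu|\le64d^2\eta=o(1). \tag{7}$$

*Lemma 4:* With high probability the wiring has the following property. On every trajectory with an alarm at time $t$, at least one tenth of the output blocks equal $1$ at time $t+\lambda+2$.

*Proof:* We first show that, for $1\le u\le N_0/(4d)$, any $u$ constant blocks in layer $j<\lambda$ produce at least $2u$ constant blocks in layer $j+1$ one step later.

Let $\mathcal S$ be the set of these $u$ blocks. Let $\mathcal S'\supseteq\mathcal S$ be the set of blocks of layer $j$ whose averages have absolute value at least $\mu$. If $|\mathcal S'|\ge2u$, the copies suffice.

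Otherwise, call a check *good* if exactly one of its summands is in $\mathcal S'$ and that summand is in $\mathcal S$. A good check has $|\Lambda|\ge1-d\mu\ge\mu$. For fixed $\mathcal S,\mathcal S'$, a check is good with probability at least

$$d\,\frac u{2N_0}\Big(1-\frac{2u}{N_0}\Big)^{d-1}\ge\frac{du}{4N_0}.$$

So the expected number of good checks is at least $\lambda^2u/4$. By Chernoff's inequality, fewer than $2u$ are good with probability at most $e^{-\lambda^2u/32}$. There are at most $n^{3u}$ pairs $\mathcal S,\mathcal S'$. A union bound over these pairs, $u$, and $j$ proves the claim for all states at once.

An alarm makes a block of layer $0$ constant. Hence at time $t+\lambda+1$ at least $N_0/(4d)$ blocks of layer $\lambda$ are constant, which is a fraction $1/(8d)$ of that layer.

Fix a vector of block averages with this property. An output drive contains a constant block with probability at least $1-1/e$. Given this, the random signs make $|\Lambda|\ge1$ with probability at least $1/2$, and $\Lambda\ge1$ with probability at least $1/4$. So $\Lambda\ge1$ with probability greater than $1/8$. The probability that this happens for less than a tenth of the outputs is $e^{-\Omega(\lambda N_0)}$. There are at most $(k+1)^{2N_0}=e^{o(\lambda N_0)}$ vectors of averages, so a union bound completes the proof. ∎

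### E. The Starter

The starter has blocks $P,Q,U$ of size $N$, and a block $Y_j$ of size $\lfloor N/(\lambda N_0)\rfloor\ge k$ for each output block $j$. Let $Y=\bigcup_jY_j$, so that $|Y|=(1-o(1))N$. Let $y_j$ be the average of output block $j$.

Every element of the starter has a private cell, its *shadow*, whose value we denote by $\xi$. The rules are

$$\begin{aligned}
Y_j:&\quad(y_j-2\bar U+\xi/10;\ \ 1/2,\ -2),\\
P:&\quad(\bar Y-3\bar U+\epsilon_P\xi;\ \ a_P,\ -2),\\
Q:&\quad(\bar P-3\bar U+\xi/10;\ \ 1/2,\ -2),\\
U:&\quad(\bar Q+go-3\bar U+\xi/10;\ \ 3/2,\ -2).
\end{aligned}\tag{8}$$

Here $go\in\{0,1\}$, $\epsilon_P=1/(4|Y|N)$, and $a_P\in[1/20,1/19]$ is an odd multiple of $2\epsilon_P$. Since $\bar Y-3\bar U$ is a multiple of $4\epsilon_P$, the condition for rising is the same for all elements of $P$, whatever their shadows contain.

Every element of the controller has the external field $e=-5(\bar P-\bar Q)$.

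### F. The Line

The line consists of blocks $D_1,\dots,D_G$ of size $\kappa$. Write $x_{i,a}$ for element $a$ of $D_i$, and put $x_{G+1,a}=0$. The source of element $a$ of the controller is $x_{1,a}$.

Let $\nu_0=(\bar A_h-\bar O)/2$, computed in the controller, and let $\nu_i=\bar D_i$ for $i\ge1$. Thus $\nu_0=0$ while the program runs, and $\nu_0=1$ in the final state.

Let $u_{i,a}$ be the interpolant on $\Gamma_i$ that equals $s^\alpha_{i,a}/10$ for each sample $s^\alpha$ of group $i$, and equals $-1/2$ on group $i-1$. Element $a$ of $D_i$ follows the rule

$$\big(\nu_{i-1}-\bar D_i+x_{i+1,a}/20+u_{i,a}(x_K)+10\bar F;\ \ 3/4,\ -1\big). \tag{9}$$

### G. The Algorithm and Its Complexity

The sets $X,K,E,V$, the starter, and the shadows contain at most $12N$ elements together. All other parts, including the handles, contain $O(\lambda Gk^4+m/n)=o(n)$ elements. The parts therefore fit disjointly into $n$ elements. The remaining elements are ordinary cells.

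*Learning Algorithm:*

1. Assign the elements to the parts and sort the samples by label.
2. Draw the dummy keys and the wiring of the amplifier.
3. Compute the interpolants and the functions $v_g,\varphi,\chi$ by exact linear algebra.
4. Convert the rules into weights and thresholds by Lemma 1.

There are polynomially many rational linear systems, each of polynomial size. Every number required to be sufficiently small or large can be taken to be $2^{\pm n^{O(1)}}$. So the learning complexity is polynomial in $n$.

## IV. Estimating the Attractive Radii

### A. Detecting an Error

*Lemma 5:* Every training sample is stable.

*Proof:* All blocks are balanced in a sample. The cells rest because $S^\pm$ and $S_X^\pm$ are not constant. The machines rest by Lemma 3, the detectors by (D2), and the amplifier by (7).

The functions in (8) are $o(1)$ for $P$. Their absolute values are at most $0.1+o(1)$ for $Y$ and $Q$, and at most $1.1+o(1)$ for $U$. The function in (9) lies in $[-0.55-o(1),\,0.15+o(1)]$. So these elements rest as well. ∎

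*Lemma 6:* From any state, within $t_1=2^{r+2}+10$ steps, either an alarm occurs or the network reaches a training sample.

*Proof:* Suppose that there is no alarm at times $0,\dots,t_1$. Then no lock and no detector block is constant at these times. By (D3), at every time before $t_1$ the key belongs to the group given by the current label.

At most one cell of $K$ changes in a step, and different sample keys are far apart. Hence the key and label remain those of a single sample $s^\beta$, of group $g$, say.

The sources of timer $g$ are then its values in $s^\beta$, and its external fields are at most $15\mu=o(1)$ in absolute value. So Lemma 3 applies. Suppose that the clock of this timer is constant at all times before $t_1$.

A state with $C=-1$ and $\omega=1$ would make the clock balanced in the next step. Therefore the timer is ready by time $2$. It halts within $2^{r+1}$ further rounds, and its clock then becomes balanced, a contradiction.

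Thus at some time before $t_1$ the clock is not constant, and a gate of detector $(g,2)$ holds. Since no alarm follows, (D3) shows that the state is a sample. ∎

*Definition:* A state is *admissible* if $|\bar P|$, $|\bar Q|$, $|\bar U|$, and the mean of $|\bar Y_j|$ over $j$ are all at most $1/200$. It is *started* if $D_0=-1$, $P=Q=1$, and $|\bar U|\le1/200$.

Admissibility restricts only the starter. In particular, the controller may initially be in any state.

*Lemma 7:* From an admissible state, within $t_1+\lambda+5$ steps, the network reaches either a training sample with $X$ unchanged, or a started state with at most $\lambda+5$ cells of $X$ changed.

*Proof:* By (8), until the first time at which $P=1$, the blocks $P,Q,U$ rest and no element of $Y$ falls. Here we use the fact that the elements of $P$ have a common condition for rising.

At the first time when $P=1$, the external field of the controller is less than $-4$. In the next step the controller becomes $-1$, $Q$ becomes $1$, and $U$ rests. The resulting state is started.

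A cell of $X$ can change only at a time when there is an alarm. So if a sample is reached before any alarm, $X$ is unchanged. Otherwise, by Lemma 6, there is a first alarm at a time $t\le t_1$. If $P$ has not become $1$ by time $t+\lambda+3$, then Lemma 4 and (8) show that a tenth of the blocks $Y_j$ equal $1$ at that time. Consequently

$$\bar Y-3\bar U\ge\tfrac1{10}-\tfrac1{200}-\tfrac3{200}>a_P .$$

So $P=1$ by time $t+\lambda+4$, and a started state is reached by time $t+\lambda+5$. No cell of $X$ changes before time $t$, and at most one changes in each later step. ∎

### B. Repairing the State

*Lemma 8:* There is a program for the controller such that every started state converges, in polynomially many steps, to a sample nearest to it on $X$.

*Proof:* Until *go* is issued, (8) shows that $P$ and $Q$ remain $1$, $U$ rests, and no element of $Y$ falls. The controller has external field zero, so it runs its program from the beginning. We describe the program and check the effect of each stage. The program waits a few rounds after each command.

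*Stage 1: Choosing the sample.* Read $X$ and use the table to find a sample $s^\alpha$ nearest to the state on $X$. Remember $\alpha$ and its label $g$. We call the value of an element in $s^\alpha$ its *true* value.

*Stage 2: The detectors.* Make all locks constant, so that all detectors rest by (D1). Then treat the detectors one at a time.

While detector $(i,f)$ is treated, keep the label different from $i$ and $i^*$, except for the visits described below. This is possible because a cube of dimension at least three stays connected when two opposite vertices are removed. The detector rests between visits.

The program can write the lock directly. When the key is a dummy key, it can also force any state of the clock of timer $i$ through the handles, since the sources are then zero. For each block $(J,\pi)$ of the detector, it does the following.

1. Write the key $q_{-\pi,1}$, and arrange that the cuts of $J$, and no others, hold. Let the label visit $i$.
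2. For each element $a$ whose true value is $-1$, write the key $q_{\pi,a}$, and arrange that the cuts of $J^*$, and no others, hold. Let the label visit $i^*$.

In the first visit $\pi\varphi=1$. By (5), the block becomes $1$ and no other detector element changes. In a visit of the second kind $\pi\varphi=-1$, and $\pi z^f_{a'}<-1$ holds exactly for $a'=a$. So element $a$ falls and no other detector element changes.

Make the lock constant again before passing to the next detector. At the end of the stage all detectors have their true values.

In the remaining stages, to *install* a configuration in a set of elements means the following. First make all their handles constant with the desired signs, which forces the configuration. Then write the true values into the handles, one cell at a time. Each handle average moves monotonically from $\pm1$ into $[-\eta,\eta]$, so it never opposes the installed value by more than $O(\eta)$. The configuration therefore persists if it rests with a constant margin when the handle terms are omitted.

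*Stage 3: The timers.* Write the true values into $X$, $K$, $I$, and the handles of timer $g$. Issue $S_0$. This forces timer $g$ to $-1$, after which it counts from zero. Install the true values in all other timers; these persist by Lemma 3. Finally, write the true values into all locks.

From now until timer $g$ halts, all detectors rest by (D1) and (D2). The program does not issue $S_0$ or $S_X^\pm$ again. Hence all alarm functions stay within $[-\eta,\eta]$.

*Stage 4: The amplifier.* Install the true values in layers $0,1,\dots,\lambda$, in this order. By (7), the handles control each layer once its inputs are balanced, and the installed values persist. Force the output layer to $1$, which makes $Y=1$. Then install the true values in the output layer.

*Stage 5: The starter.* Write into each shadow the true value of the element to which it belongs, and issue *go*. In the next step $U$ becomes $1$. At that time

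$$Y=P=Q=U=1,\qquad go=0,\qquad y_j=o(1).$$

Each function in (8) then differs from $-2$ by a number with the sign of its shadow. So the whole starter takes its true values in one step. It rests from then on, whatever the shadows and *go* contain. Since $P$ and $Q$ change simultaneously, the external field of the controller remains $o(1)$.

*Stage 6: The line.* For $1\le i\le g$, install in $D_i$ the true contents of $D_{i-1}$. For $i>g$, install its own true contents. These installations are made together. The handles control (9) because the key is a sample key. All the installed blocks are balanced and $\nu_0=0$, so the configuration rests with a constant margin.

*Stage 7: The cells.* Write the true values into all remaining cells except $E\cup V\cup T$, $\Pi$, and comparator $g$. Remember the $k+1$ true values of $\Pi$ and this comparator. Restore $E\cup V\cup T$ by the search with (4). Write the remembered values into $\Pi$ and the comparator, and halt.

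The program uses $O(k)$ space, because each part of the network is an array whose addresses can be computed from a few size parameters. Its running time is bounded by a fixed polynomial in $n$, for every $r\le k$. Choose $r=O(\lambda)$ so that $2^r$ exceeds this bound plus $2n$. Timer $g$ is then still running when the following process ends.

In the final state of the controller, $\nu_0=1$ and $\Pi$ is balanced. By Lemma 3, the controller next copies $D_1$ and so takes its true values. It rests from then on. In the same step (9) makes $D_1=1$.

Now suppose that $D_i=1$ for some $i\le g$, that the earlier blocks have their true values, and that the later blocks are as installed.

- If $i<g$, the function in (9) for $D_i$ is $-1+x_{i+1,a}/20+o(1)$. So $D_i$ copies $D_{i+1}$ and takes its true values. The function for $D_{i+1}$ is at least $0.85-o(1)$, so that block becomes $1$.
- If $i=g$, the function for $D_g$ is $-1+x_{g+1,a}/20+s^\alpha_{g,a}/10+o(1)$. So $D_g$ takes its true values. If $g<G$, the function for $D_{g+1}$ is $0.5\pm0.05+o(1)$, so that block rests.

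All other blocks of the line rest in both cases. After $g$ steps, every element outside timer $g$ has its true value.

These elements rest until the timer halts, because its clock remains constant. In its last step the timer copies its sources, which are its true values. The state is then $s^\alpha$. ∎

We can now state the main result.

*Theorem 1:* Let $1\le m\le n^2/(\log_2n)^{100}$. The learning algorithm runs in polynomial time. With high probability over the samples and the random choices of the algorithm, the resulting network of $n$ elements has the following properties.

1. Every training sample is stable, and $R(s^\alpha)\ge\lfloor n/6000\rfloor$.
2. Fix $p<1/2$. If each component of a sample is reversed independently with probability $p$, the network returns to that sample with probability $1-e^{-\Omega(n)}$.
3. All but a fraction $e^{-\Omega(n)}$ of the $2^n$ states converge to a training sample.

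In each case convergence takes polynomially many steps.

*Proof:* Stability is Lemma 5. By Lemmas 7 and 8, every admissible state $x$ converges to a sample in polynomially many steps. The distance from $x$ to this sample on $X$ exceeds the least such distance by at most $2(\lambda+5)$.

Let $x$ be within distance $n/6000$ of $s^\alpha$. Each quantity in the definition of admissibility is at most $26/6000+o(1)<1/200$. On $X$, the distance from $x$ to any other sample is at least $N/3-n/6000$. So $x$ converges to $s^\alpha$, which proves 1).

Next, reverse the components of $s^\alpha$ independently with probability $p\le1/2$. The expected absolute average of any block is at most $\eta+k^{-1/2}$. One component changes each quantity in the definition of admissibility by $O(1/n)$. By the bounded differences inequality, the state is admissible with probability $1-e^{-\Omega(n)}$. Taking $p=1/2$ gives 3).

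If $p<1/2$ and $\beta\ne\alpha$, the distance on $X$ to $s^\beta$ minus the distance on $X$ to $s^\alpha$ is a sum of at least $N/3$ independent signs, each of mean $1-2p$. With probability $1-e^{-\Omega(n)}$ this sum exceeds $2(\lambda+5)$ for all $\beta\neq\alpha$. This proves 2). ∎

## V. The Optimality of the Memory Capacity

The results of this section hold for arbitrary real weights and arbitrary convergence times. We use Cover's bound [5]: affine threshold functions realize at most $2\sum_{j\le D}\binom{M-1}{j}$ sign patterns on any $M$ points of $\mathbb R^D$.

*Theorem 2:* If $m\ge14n^2$, then with high probability there is no network (1) in which all samples are stable with attractive radius at least one.

*Proof:* We may take $m=14n^2$. Call a stable state *isolated* if none of its $n$ neighbors is stable. A stable state of attractive radius at least one is isolated.

The states in which a given element rises form a half space of the cube, and so do the states in which it falls. The set of stable states is therefore an intersection of $2n$ half spaces. Kane [20] proved that, for an intersection of $l$ half spaces, the expected number of coordinates whose reversal changes membership of a uniform point is $O(\sqrt{n\log l})$. At an isolated state this number is $n$. Hence, in every network, the fraction of isolated states is $O(\sqrt{\log n/n})\le n^{-1/3}$.

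We now use double sampling, as in [21]. Extend the samples to $M=\lceil mn^{1/4}\rceil$ independent uniform points. Suppose that some network isolates the first $m$, and choose such a network from those points alone. By Markov's inequality, with probability at least $1/2$ it isolates at most $m$ of the other points. So it suffices to bound the probability that some network isolates the first $m$ points and at most $2m$ points in all.

Which points are isolated is determined by the outputs of the $n$ elements on the $M$ points and their neighbors. By Cover's bound, the number of possible sets of isolated points is at most

$$\big(M(n+1)\big)^{n(n+1)}=n^{(13/4+o(1))n^2}.$$

Condition on the $M$ points and put them in random order. A fixed set of at most $2m$ of them contains the first $m$ with probability at most

$$(2m/M)^m=n^{-(14/4-o(1))n^2}.$$

The product of these two bounds tends to zero. ∎

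*Theorem 3:* Fix $\varepsilon>0$ and let $m\ge(2+\varepsilon)n$. With high probability, every network in which all samples are stable with attractive radius at least one has the following properties.

1. $w_{ii}>0$ for every $i$.
2. For every $i$ there is a sample in which a single error at $i$ is not corrected in the first step.
3. The matrix $W=(w_{ij})$ is not symmetric.

*Proof:* The $i$th components of the samples are independent of their other components. By Cover's bound and a union bound, with high probability there is no $i$ for which they are given by a threshold function of the other components.

Put $h_i(x)=\sum_{j\ne i}w_{ij}x_j-\theta_i$. Decreasing the thresholds slightly leaves (1) unchanged and makes every $h_i$ nonzero on the cube. It suffices to show that failure of any of the three properties gives an $i$ with $s_i=\sigma(h_i(s))$ for all samples $s$.

If $w_{ii}\le0$, this follows from stability. If a single error at $i$ is always corrected in the first step, then

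$$s_i=\sigma(h_i(s)+w_{ii})=\sigma(h_i(s)-w_{ii}),$$

and the same conclusion follows.

Suppose that $W$ is symmetric. We use the energy $\mathcal E(x,y)=-y^TWx+\theta^T(x+y)$ of [22]. It is symmetric in $x$ and $y$, and the successor of $x$ minimizes $\mathcal E(x,\cdot)$. Let $x(0)$ be the sample $s$ with component $i$ reversed. Since $x(0)$ converges to $s$,

$$\mathcal E(x(0),x(0))\ge\mathcal E(x(0),x(1))\ge\mathcal E(x(1),x(2))\ge\dots\ge\mathcal E(s,s).$$

The first term minus the last is $4s_ih_i(s)$. Hence $s_i=\sigma(h_i(s))$. ∎

Long weights are also necessary in Theorem 1. In any network, the stable states of attractive radius at least $\lfloor n/6000\rfloor$ have disjoint balls of that radius. They therefore form a fraction $2^{-\Omega(n)}$ of the cube. A fixed family of $2^b$ networks stores $m$ random samples with this radius with probability at most $2^{b-\Omega(mn)}$. So $\Omega(m/n)$ bits per weight are needed on average.

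## VI. Comparison Among Different Algorithms

We compare the algorithms on random samples, using the criteria of [1].

*Hebb's Rule and the Pseudo Inverse Method [2], [4]:*

- The learning complexity is low.
- The weights are symmetric. By Theorem 3, no choice of self-feedback gives all of $(2+\varepsilon)n$ samples a nonzero attractive radius. This extends the conclusion of [9] to all symmetric weights and any number of steps.

*Ellipsoid and Potential Reduction Algorithms [1]:*

- Each nontrivial row of $W$ predicts one component from the others. For $(2+\varepsilon)n$ samples no such row exists, with high probability.
- The radius estimate in [1, Theorem 2] certifies a decrease of the Hamming distance at every step. By Theorem 3, no estimate of this kind can certify radius one for all of $(2+\varepsilon)n$ samples.

*The Present Algorithm:*

- The learning complexity and the recall time are polynomial.
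- All training samples are stable, with attractive radii proportional to $n$.
- The memory capacity is within a power of $\log n$ of the best possible.
- Spurious stable states and cycles together attract an exponentially small fraction of the states.
- It uses simultaneous updating and weights of high precision.

## VII. Conclusions

A threshold network with self-feedback connections and no hidden elements has memory capacity $n^{2-o(1)}$ for random samples. This holds whether the network must correct one error or a constant fraction of arbitrary errors. The classical limit $2n$ applies when self-feedback is absent, when the weights are symmetric, or when single errors must be corrected in one step, but it does not apply to the general model (1).

The result is asymptotic, and the construction is not intended for networks of practical size. The exponent $100$ and the constant $1/6000$ have not been optimized. It remains open whether the logarithmic factor can be removed, and whether a similar capacity is possible with asynchronous updating.
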